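\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asmp}{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Lyapunov Constructions with Exact Robustness Margins for Adaptive Gradient Interconnections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive gradient methods couple a parameter update with a filter that sets its gain. Wang, McNamee, Nili Ahmadabadi, and Krsti\'c recently certified global asymptotic stability (GAS) of this interconnection, for exact gradients, by a nonsmooth Lyapunov function. Under the same assumptions, this work gives an explicit, continuously differentiable, strict Lyapunov function that also certifies a margin of input-to-state stability (ISS) against gradient errors. For every adaptive gain in dimension $n\geq2$, this margin is exact in the worst case. In particular, a gain preserves the ISS of gradient flow for all costs and adaptation laws if and only if its condition number is bounded. Further constructions treat methods that filter the squared measured gradient. RMSProp always retains the fraction $1/\sqrt n$ of the margin of gradient flow, and this constant is optimal. AdaHessian can have zero margin on a cost for which RMSProp has infinite margin.
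\end{abstract}

\section{Introduction}

Adaptive gradient methods, such as RMSProp \cite{tieleman} and AdaHessian \cite{yao}, rescale the gradient of a cost by a gain computed from filtered derivatives. Wang \emph{et al.} \cite{wang} model them as a feedback interconnection with an arbitrary positive definite gain and an arbitrary continuous adaptation law. Their main theorem \cite[Th.~1]{wang} gives a continuous, max-type Lyapunov function proving GAS. Their two constructions without a maximum need either scalar states or additional conditions, including divergence of an integral of the gain. All three assume that the gradient is known exactly. It is natural to ask how large a gradient error the interconnection tolerates.

For plain gradient flow the answer is known. The flow is ISS when the gradient norm is radially unbounded \cite{sontag}, and it is small-disturbance ISS when that norm stays away from zero at infinity \cite{cui}. For adaptive methods, there are convergence results for unperturbed flows \cite{barakat,dasilva} and practical stability results for RMSProp extremum seeking \cite{mcnamee}. On strongly convex costs with Lipschitz gradient, discrete-time RMSProp is GAS up to a step-size threshold \cite{dimitrieski,loh} and ISS with the \emph{step size} as input \cite{dimitrieski}. Biased gradients are treated in \cite{surendran}, where the RMSProp result assumes bounded gradient estimates and hence a uniformly conditioned gain. To our knowledge, margins against gradient errors have not been determined for the class of \cite{wang}, or for RMSProp itself.

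\noindent\textbf{Main Contribution:} Let $G_J=\liminf_{|\vartheta|\to\infty}|\nabla J(\vartheta)|$, which is the margin of gradient flow on the cost $J$. We strengthen \cite[Th.~1]{wang} to a $\mathcal C^1$ strict Lyapunov function that certifies GAS together with a margin of at least $G_J/\bar\chi$, where $\bar\chi$ is an explicit function of the condition number of the gain (Theorem~\ref{thm:main}). This value is exact for every gain (Theorem~\ref{thm:exact}). For element-wise gains driven by the squared measured gradient, we characterize those that are ISS whenever gradient flow is (Theorem~\ref{thm:iff}), and we prove the margin $G_J/\sqrt n$ for a class that contains RMSProp (Theorem~\ref{thm:sqrt}). This constant is optimal for every choice of the RMSProp hyperparameters (Corollary~\ref{cor:rms}). No convexity or Lipschitz condition is used.

Notation: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the essential supremum norm of a signal, and $r_+=\max\{r,0\}$. The classes $\mathcal K$, $\mathcal K_\infty$, and $\mathcal{KL}$ are as in \cite{khalil}. Smooth means $\mathcal C^\infty$. For a symmetric matrix $A\succ0$ with extreme eigenvalues $\lambda_-\leq\lambda_+$, set
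\begin{equation}
\chi(A)=\frac{\lambda_-+\lambda_+}{2\sqrt{\lambda_-\lambda_+}}\geq1 .
\end{equation}
We use the classical Kantorovich inequality \cite{horn} in the form
\begin{equation}\label{eq:kant}
g^\top Ag\geq |g|\,|Ag|/\chi(A).
\end{equation}
It follows from $(\lambda_-+\lambda_+)A\succeq A^2+\lambda_-\lambda_+I$. Equality holds for $g=\sqrt{\lambda_+}\,e_-+\sqrt{\lambda_-}\,e_+$, where $e_\pm$ are orthonormal eigenvectors for $\lambda_\pm$.

\section{Motivating Example}\label{sec:example}

Take $J(\vartheta)=\frac12|\vartheta|^2$ on $\R^2$, a gradient error $d$, and
\begin{subequations}\label{eq:example}
\begin{align}
\dot\vartheta&=-(I+\varphi\varphi^\top)^{-1}(\vartheta+d),\\
\dot\varphi&=\vartheta-\varphi .
\end{align}
\end{subequations}
For $d=0$ this system is GAS by \cite[Th.~1]{wang}. With $\varphi$ frozen, the first subsystem is a stable linear system, so it tolerates every bounded error. The interconnection does not.

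To see this, let $\varphi$ rotate on a circle of radius $r$ with angular speed $\Omega=(1+r^2)^{-1/2}$. Thus $\dot\varphi=\Omega\varphi^\perp$, where $\perp$ denotes a quarter turn. Put $\vartheta=\varphi+\Omega\varphi^\perp$. Then $(I+\varphi\varphi^\top)\dot\vartheta=\Omega\varphi^\perp-\varphi$, so \eqref{eq:example} holds with
\begin{equation}\label{eq:circles}
d=-2\Omega\varphi^\perp,\qquad |d|=\frac{2r}{\sqrt{1+r^2}}<2 .
\end{equation}
Errors smaller than $2$ therefore sustain arbitrarily large oscillations. The Lyapunov functions of Section~\ref{sec:baseline} will give an ISS estimate for $\|d\|\leq D$ whenever $D<2$, so they identify the threshold exactly.

\section{Problem Statement}\label{sec:problem}

We study the interconnection
\begin{subequations}\label{eq:sys}
\begin{align}
\dot\vartheta&=-K(\varphi)\big(\nabla J(\vartheta)+d\big),\\
\dot\varphi&=\omega\big(q(\vartheta,d)-\varphi\big),
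\end{align}
\end{subequations}
where $\vartheta\in\R^n$, $\varphi\in\R^m$, $\omega>0$, and the error $d$ is measurable and essentially bounded. The adaptation law $q$ may depend on $d$, since it is often computed from the measured gradient.

\begin{asmp}[Cost]\label{as:cost}
$J\in\mathcal C^1$ is radially unbounded, $J(0)=0$, and both $J(\vartheta)>0$ and $\nabla J(\vartheta)\neq0$ for $\vartheta\neq0$.
\end{asmp}

\begin{asmp}[Adaptation]\label{as:adapt}
$K$ and $q$ are continuous, $K(\varphi)$ is symmetric positive definite for all $\varphi$, and $q(0,0)=0$.
\end{asmp}

For $d=0$ these are the hypotheses of \cite[Th.~1]{wang}. Uniqueness of solutions is not assumed, and stability statements refer to all maximal solutions.

We call \eqref{eq:sys} \emph{ISS up to $D\in[0,\infty]$} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, whenever $\|d\|\leq D$,
\begin{equation}\label{eq:iss}
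|(\vartheta,\varphi)(t)|\leq\beta\big(|(\vartheta,\varphi)(0)|,t\big)+\gamma(\|d\|)\quad\forall t\geq0 .
\end{equation}
The case $D=0$ is GAS and the case $D=\infty$ is ISS. The \emph{margin} $D^*$ is the supremum of all such $D$. Thus $D^*>0$ is the small-disturbance ISS of \cite{cui}. Two standard facts bound the margin.

\emph{(F1)} Let $V$ be $\mathcal C^1$, positive definite, and radially unbounded, and let $\alpha\in\mathcal K$. Suppose $\dot V<0$ whenever $V>0$ and $|d|\leq\alpha(V)$. Then the system is ISS up to every $D<\sup\alpha$, and it is ISS if $\alpha\in\mathcal K_\infty$. Indeed, compactness bounds $\dot V$ on this set by a negative definite function of $V$, and the comparison argument of \cite[Th.~4.19]{khalil} and \cite[Th.~3.1]{cui} applies along each solution.

\emph{(F2)} If inputs with $\|d\|\leq D$ produce periodic solutions arbitrarily far from the origin, then $D^*\leq D$. Indeed, \eqref{eq:iss} would confine them to the ball of radius $\gamma(D)$.

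For any $\vartheta_0$, the constant error $d=-\nabla J(\vartheta_0)$ makes $(\vartheta_0,q(\vartheta_0,d))$ an equilibrium. Hence (F2) gives
\begin{equation}\label{eq:upper}
D^*\leq G_J:=\liminf_{|\vartheta|\to\infty}|\nabla J(\vartheta)| .
\end{equation}
Our lower bounds are expressed through
\begin{equation}
b(c)=\min_{J(\vartheta)=c}|\nabla J(\vartheta)|,\quad
\chi_K(r)=\max_{|\varphi|\leq r}\chi(K(\varphi)),
\end{equation}
and $\bar\chi=\sup_r\chi_K(r)$. The function $b$ is bounded away from zero on compact subsets of $(0,\infty)$, and $\liminf_{c\to\infty}b(c)=G_J$. The number $\bar\chi$ is finite exactly when the condition number of $K$ is bounded.

Finally, let $\sigma\in\mathcal K_\infty\cap\mathcal C^1$ be any function with $\sigma'(0)=0$, $\sigma'>0$ on $(0,\infty)$, and
\begin{equation}\label{eq:sigma}
\sigma(|q(\vartheta,d)|)\leq\max\{J(\vartheta),|d|\}.
\end{equation}
One is always available. The assumptions give a growth bound $|q(\vartheta,d)|\leq\rho(\max\{J(\vartheta),|d|\})$ with $\rho\in\mathcal K_\infty$, and we may take
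\begin{equation}
\sigma(r)=\frac1{1+r}\int_0^r\rho^{-1}(s)\,ds .
\end{equation}
This function is unbounded, satisfies $\sigma<\rho^{-1}$ on $(0,\infty)$, and has derivative $(\rho^{-1}-\sigma)/(1+r)$.

\section{Baseline Result: A Differentiable Lyapunov Function}\label{sec:baseline}

The sublevel sets of $\max\{J,\sigma(|\varphi|)\}$ bound the cost and the conditioning of the gain together. We round off their corners within an arbitrarily thin sector. For $\Lambda>1$ and $y,z\geq0$, define
\begin{equation}
M(y,z)=\begin{cases}
y,& z\leq y,\\[2pt]
y+\dfrac{(z-y)^2}{(\Lambda^2-1)y},& y<z<\Lambda y,\\[8pt]
2z/(\Lambda+1),& z\geq\Lambda y .
\end{cases}
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:cost} and~\ref{as:adapt} hold. The function
\begin{equation}
V_1(\vartheta,\varphi)=M\big(J(\vartheta),\sigma(|\varphi|)\big),
\end{equation}
which does not depend on $K$ or $\omega$, is $\mathcal C^1$, positive definite, and radially unbounded. Away from the origin, $\dot V_1<0$ whenever $|d|<\Delta(V_1)$, where
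\begin{equation}
\Delta(v)=\min\Big\{v,\ \inf_{v/\Lambda\leq c\leq v}\frac{b(c)}{\chi_K(\sigma^{-1}(\Lambda c))}\Big\}>0 .
\end{equation}
Consequently \eqref{eq:sys} is GAS for $d=0$, and
\begin{equation}\label{eq:D0}
D^*\geq D_0:=\liminf_{c\to\infty}\frac{b(c)}{\chi_K(\sigma^{-1}(\Lambda c))}.
\end{equation}
If $D_0=\infty$, the system is ISS. If $\bar\chi<\infty$, then
\begin{equation}\label{eq:sandwich}
G_J/\bar\chi\leq D^*\leq G_J .
\end{equation}
\end{thm}

\begin{proof}
For $(y,z)\neq0$, let $s$ be the point of $[1,\Lambda]$ nearest to $z/y\in[0,\infty]$. Differentiating each branch gives
\[
M_y=\frac{\Lambda^2-s^2}{\Lambda^2-1},\qquad M_z=\frac{2(s-1)}{\Lambda^2-1}.
\]
These derivatives are continuous, lie in $[0,1]$, and do not vanish together. By monotonicity of $M$,
\begin{equation}\label{eq:Mbounds}
\max\{y,2z/(\Lambda+1)\}\leq M(y,z)\leq\max\{y,z\}.
\end{equation}
So $V_1$ is positive definite and radially unbounded. Both $J(\vartheta)$ and $\sigma(|\varphi|)$ are $\mathcal C^1$ with zero gradient at the origin. As $M_y$ and $M_z$ are bounded, $V_1$ is $\mathcal C^1$ everywhere.

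Write $g=\nabla J(\vartheta)$. By \eqref{eq:kant} and the Cauchy--Schwarz inequality,
\begin{multline}\label{eq:V1dot}
\dot V_1\leq-M_y\,|K(\varphi)g|\Big(\frac{|g|}{\chi_K(|\varphi|)}-|d|\Big)\\
-M_z\,\omega\,\sigma'(|\varphi|)\big(|\varphi|-|q(\vartheta,d)|\big).
\end{multline}
Let $V_1>0$ and $|d|<\Delta(V_1)$. We show that each term is negative when its weight is positive.

\textbf{Case 1: $M_y>0$.} Here $\sigma(|\varphi|)<\Lambda J$. Thus $g\neq0$ and $|\varphi|\leq\sigma^{-1}(\Lambda J)$, while \eqref{eq:Mbounds} gives $V_1/\Lambda\leq J\leq V_1$. Therefore $|g|/\chi_K(|\varphi|)\geq\Delta(V_1)>|d|$, and the first term is negative.

\textbf{Case 2: $M_z>0$.} Here $\sigma(|\varphi|)>J$, and \eqref{eq:Mbounds} gives $\sigma(|\varphi|)\geq V_1>|d|$. By \eqref{eq:sigma}, $|\varphi|>|q(\vartheta,d)|$, and the second term is negative.

\textbf{Combining the cases:} At least one weight is positive, so $\dot V_1<0$. For $d=0$ this proves GAS. The function $\Delta$ is bounded away from zero on compact subsets of $(0,\infty)$, and $\liminf_{v\to\infty}\Delta(v)=D_0$. Hence for each $D<D_0$ there is $\alpha\in\mathcal K$ with $\alpha<\Delta$ on $(0,\infty)$ and $\sup\alpha>D$. If $D_0=\infty$, we can take $\alpha\in\mathcal K_\infty$. The remaining claims follow from (F1) and \eqref{eq:upper}.
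\end{proof}

For $d=0$, the sum $J+V_1$ has every property asserted in \cite[Th.~1]{wang}, including the decay bound $-\lambda_{\min}(K)|\nabla J|^2$, and it is also $\mathcal C^1$. The max-type structure comes from \cite{jiang,wang}, and rounding a maximum is a standard device. What matters here is that this rounding costs almost nothing in the margin. In Section~\ref{sec:example} we may take $\sigma(r)=r^2/2$, and we have $b(c)=\sqrt{2c}$ and $\chi_K(r)=(2+r^2)/(2\sqrt{1+r^2})$. Thus $D_0=2/\sqrt\Lambda$. Letting $\Lambda\downarrow1$ and using \eqref{eq:circles} gives $D^*=2$.

\section{Exactness of the Margin}\label{sec:exact}

For $n=1$ we have $\bar\chi=1$, so $D^*=G_J$. In higher dimensions, there is no gain for which the lower bound in \eqref{eq:sandwich} can be improved.

\begin{thm}\label{thm:exact}
Let $n\geq2$, and fix $\omega>0$ and any gain $K$ as in Assumption~\ref{as:adapt}. There are smooth $J$ and $q=q(\vartheta)$, satisfying Assumptions~\ref{as:cost} and~\ref{as:adapt}, such that
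\begin{enumerate}
\item[(i)] $G_J=\bar\chi D$ and $D^*=D$ for a prescribed $D>0$, if $\bar\chi<\infty$;
\item[(ii)] $G_J=\infty$ and $D^*=0$, if $\bar\chi=\infty$.
\end{enumerate}
In particular, \eqref{eq:sys} is ISS for all admissible $J$ and $q$ with $G_J=\infty$ if and only if the condition number of $K$ is bounded.
\end{thm}

The proof first designs periodic motions, together with the gradients they must encounter, and then builds one cost with those gradients. Let $P\subset\R^n$ be a two-dimensional subspace. A \emph{loop} in $P$ is a smooth convex closed curve $\Gamma\subset P$ that surrounds the origin. Its outer unit normal in $P$ is denoted by $\nu$. For $G>0$, a smooth field $g:\Gamma\to P$ is \emph{$G$-admissible} if
\begin{equation}\label{eq:adm}
\oint_\Gamma g\cdot dx=0,\qquad \min_{s\geq0}|g+s\nu|>G\ \text{ on }\Gamma .
\end{equation}

\subsection{Loops Sustained by Bounded Errors}

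The loops are long thin lenses. Except during two brief turns, their velocity is nearly constant up to sign.

\begin{lem}\label{lem:loop}
Let $K_0\succ0$ act on $P$ and let $u_0\in P\setminus\{0\}$. Let $a_0>0$ and $p_0\geq0$ be the lengths of the components of $u_0$ parallel and orthogonal to $K_0u_0$. Suppose
\begin{equation}\label{eq:loopcond}
a_0<D,\qquad 0<G<p_0+\sqrt{D^2-a_0^2}.
\end{equation}
Then there are $\bar r,\eta_0>0$ and a neighborhood $\mathcal N$ of $K_0$ with the following property. For all $\eta\in(0,\eta_0)$ and $R>0$, there are $T\geq2$ and a smooth $2T$-periodic parametrization $x(t)$ of a loop surrounding the disc of radius $R$ such that
\begin{enumerate}
\item[(a)] $x(t+T)=-x(t)$ and $|\dot x|\leq\bar r$ for all $t$, and $|\dot x+K_0u_0|\leq\eta$ on $[0,T-\eta]$;
\item[(b)] for every smooth $T$-periodic $A(t)\in\mathcal N$, there are a $G$-admissible field $g$ and an error with $|d(t)|=D$ such that $\dot x=-A(t)(g(x)+d)$.
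\end{enumerate}
\end{lem}

\begin{proof}
Choose orthonormal coordinates on $P$ in which $-K_0u_0=(r_0,0)$ with $r_0>0$ and $u_0=(-a_0,-p_0)$. Fix $\bar r\geq r_0$ with $\bar r>(G+D)\lambda_{\max}(K_0)$. Set
\[
\dot x=r\tau,\quad \tau=(\cos\psi,\sin\psi),\quad \nu=(\sin\psi,-\cos\psi),
\]
where $r(t)\in[r_0,\bar r]$ and $\psi(t)$ are smooth, $\dot\psi>0$, $r(t+T)=r(t)$, and $\psi(t+T)=\psi(t)+\pi$. With $\eta'=\eta/r_0$, we choose them as follows.

On $[0,T-\eta]$, $r=r_0$ and $\psi$ increases linearly from $-\eta'$ to $\eta'$. The interval $[T-\eta,T]$ is split into thirds. In the first, $r$ rises to $\bar r$ while $\psi$ increases to $2\eta'$. In the second, $r=\bar r$ and $\psi$ increases to $\pi-2\eta'$. In the last, $r$ returns to $r_0$ while $\psi$ increases to $\pi-\eta'$.

Since $\dot x(t+T)=-\dot x(t)$, the constant of integration can be chosen so that $x(t+T)=-x(t)$. The tangent angle increases strictly, by $2\pi$ per period, so the curve is simple and convex. It contains a circular arc with fixed opening angle and length $r_0(T-\eta)$. By convexity and central symmetry, it surrounds the disc of radius $R$ when $T$ is large. This proves (a).

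For (b), write $-A^{-1}\dot x=-a\tau+p\nu$, that is,
\[
a=r\,\tau^\top A^{-1}\tau,\qquad p=-r\,\nu^\top A^{-1}\tau .
\]
If $A=K_0$ and $\psi\in\pi\mathbb Z$, then $(a,p)=(r/r_0)(a_0,p_0)$. Let $\bar a$ be the mean of $a$ over the loop with respect to arc length. Each turn has length at most $\bar r\eta$, and $a$ is uniformly bounded. Hence $\bar a=a_0+o(1)<D$, where $o(1)$ tends to zero as $\eta_0$ and $\mathcal N$ shrink, uniformly in $T\geq2$. Define
\begin{align*}
d&=-\bar a\tau-\sqrt{D^2-\bar a^2}\,\nu,\\
g&=(\bar a-a)\tau+\big(p+\sqrt{D^2-\bar a^2}\big)\nu .
\end{align*}
Then $|d|=D$, $\dot x=-A(g+d)$, and $\oint g\cdot dx=0$.

Where $\psi$ is within $2\eta'$ of $\pi\mathbb Z$, we have $p\geq p_0-o(1)$, so $g\cdot\nu>G$ by \eqref{eq:loopcond}. Elsewhere $r=\bar r$, so $a>G+D$ and $|g\cdot\tau|>G$. Either inequality gives the second condition in \eqref{eq:adm}.
\end{proof}

\subsection{A Cost with Prescribed Gradients on Loops}

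\begin{lem}\label{lem:cost}
For $j\geq1$, let $\Gamma_j$ be a loop in a plane $P_j\subset\R^n$, with a $G_j$-admissible field $g_j$. Let $r_j^-$ and $r_j^+$ be the minimum and maximum of $|x|$ on $\Gamma_j$, and suppose $r_1^-\geq1$ and $r_{j+1}^-\geq4^jr_j^+$. Then there is a smooth $J$ satisfying Assumption~\ref{as:cost} such that $\nabla J=g_j$ on each $\Gamma_j$ and $G_J\geq\liminf_jG_j$.
\end{lem}

\begin{proof}
\textbf{Step 1: $n=2$.} In polar coordinates write $\Gamma_j=\{|x|=r_j(\phi)\}$. The functions $\tilde r_0=0$ and $\tilde r_j=r_j-\sqrt j$ are nondecreasing in $j$. Let $\zeta$ be smooth and nondecreasing, with $\zeta=0$ on $(-\infty,\frac13]$ and $\zeta=1$ on $[\frac23,\infty)$. Define $h(x)\geq0$ implicitly by
\[
|x|=\sqrt h+\sum_{j\geq1}\zeta(h-j+1)\big(\tilde r_j(\phi)-\tilde r_{j-1}(\phi)\big).
\]
The right side has positive derivative in $h$. So $h$ is smooth and radially unbounded, equals $|x|^2$ near the origin, and has no other critical point. Moreover $\Gamma_j=\{h=j\}$, and on this curve $\nabla h$ is a positive multiple of $\nu$.

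Since $g_j$ has zero circulation, $g_j\cdot dx$ has a primitive on $\Gamma_j$. Extend it in the normal direction with slope $g_j\cdot\nu$ and cut it off. Summing over $j$ gives a smooth $J_1$, supported in $\bigcup_j\{|h-j|<\frac13\}$, with $\nabla J_1=g_j$ on $\Gamma_j$. The distance from the origin to a ray depends continuously on its initial point and direction. Hence \eqref{eq:adm} gives $\eta_j\in(0,\frac13)$ such that
\begin{equation}\label{eq:collar}
\min_{s\geq0}|\nabla J_1+s\nabla h|>G_j\quad\text{where }|h-j|\leq\eta_j .
\end{equation}

Set $J=J_1+\Psi(h)$, where $\Psi$ is smooth, $\Psi(0)=0$, $\Psi'\geq0$, and $\Psi'(j)=0$ for $j\geq1$. Outside the intervals $(j-\eta_j,j+\eta_j)$, we are free to make $\Psi'$ as large as we wish. We make it so large that $J\geq h$ everywhere and $|\nabla J|\geq h$ outside the collars in \eqref{eq:collar}. On the $j$th collar $|\nabla J|>G_j$, and on $\Gamma_j$ we have $\nabla J=g_j$. Thus $J$ has all the stated properties.

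\textbf{Step 2: All planes equal to $P_1$.} Write $\vartheta=x+y$ with $x\in P_1$ and $y\perp P_1$, and add $|y|^2$ to the cost of Step 1.

\textbf{Step 3: General planes.} Choose $O_j\in SO(n)$ with $O_jP_j=P_1$, and let $\hat J$ be the cost of Step 2 for the rotated loops and fields. The group $SO(n)$ is compact and connected, and $\ln(r_{j+1}^-/r_j^+)\to\infty$. So there is a smooth path $O(r)\in SO(n)$, constant near $r=0$ and equal to $O_j$ near $[r_j^-,r_j^+]$, with $r|O'(r)|\to0$ as $r\to\infty$. The map $\vartheta\mapsto O(|\vartheta|)\vartheta$ is a norm-preserving diffeomorphism. Its Jacobian at radius $r$ differs from $O(r)$ by at most $r|O'(r)|$. Hence $J(\vartheta)=\hat J(O(|\vartheta|)\vartheta)$ has $G_J=G_{\hat J}$ and is the required cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Choose $\varphi_j$ with $\chi_j:=\chi(K(\varphi_j))\to\bar\chi$. Set $D_j=D$ in case (i) and $D_j=\chi_j^{-1/2}$ in case (ii). In both cases set $G_j=\frac j{j+1}\chi_jD_j$.

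Let $P_j$ be spanned by orthonormal eigenvectors for the extreme eigenvalues of $K(\varphi_j)$, and let $K_0$ be the restriction of $K(\varphi_j)$ to $P_j$. For $u_0$ in a direction of equality in \eqref{eq:kant}, we have $p_0=a_0(\chi_j^2-1)^{1/2}$. By the Cauchy--Schwarz inequality and its equality case,
\[
\sup_{0<a_0<D_j}\Big(p_0+\sqrt{D_j^2-a_0^2}\Big)=\chi_jD_j>G_j .
\]
So \eqref{eq:loopcond} holds for a suitable length of $u_0$. Apply Lemma~\ref{lem:loop} with $A\equiv K_0$ for $j=1,2,\dots$ in turn, taking $R$ large enough at each stage for Lemma~\ref{lem:cost}. Let $J$ be the resulting cost. Let $q$ be a smooth function of $|\vartheta|$ that vanishes near $0$ and equals $\varphi_j$ on $[r_j^-,r_j^+]$.

The $j$th loop, with $\varphi\equiv\varphi_j$, is then a periodic solution of \eqref{eq:sys} with $\|d\|=D_j$. In case (i), $G_J\geq\bar\chi D$, and $D^*\leq D$ by (F2). By \eqref{eq:sandwich}, both are equalities. In case (ii), $G_j\to\infty$ and $D_j\to0$, so $G_J=\infty$ and $D^*=0$. The last assertion follows from (ii) and Theorem~\ref{thm:main}.
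\end{proof}

\section{Additional Lyapunov Function Constructions}\label{sec:additional}

The RMSProp gain has unbounded condition number when $n\geq2$. By Theorem~\ref{thm:exact}, a margin valid for all costs must then come from its particular adaptation law. Consider the element-wise systems
\begin{subequations}\label{eq:elem}
\begin{align}
\dot\vartheta_i&=-k(\varphi_i)\,u_i,\\
\dot\varphi_i&=\omega(u_i^2-\varphi_i),
\end{align}
\end{subequations}
where $g=\nabla J(\vartheta)$, $u=g+d$ is the measured gradient, and $k:[0,\infty)\to(0,\infty)$ is continuous. The filter state ranges over the forward-invariant orthant $[0,\infty)^n$. We write
\begin{equation}
f(s)=s\,k(s^2)
\end{equation}
for the steady-state speed of a coordinate whose measured gradient has size $s$.

\subsection{Lyapunov Function without Comparison Functions}

\begin{thm}\label{thm:iff}
Let Assumption~\ref{as:cost} hold. Along \eqref{eq:elem}, the function
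\begin{equation}
V_2(\vartheta,\varphi)=J(\vartheta)+\frac1{2\omega}\sum_{i=1}^n\int_0^{\varphi_i}k(r)\,dr
\end{equation}
satisfies
\begin{equation}\label{eq:identity}
\dot V_2=-\frac12\sum_{i=1}^nk(\varphi_i)\big(g_i^2+\varphi_i-d_i^2\big).
\end{equation}
If
\begin{equation}\label{eq:growth}
\lim_{r\to\infty}r\,k(r)=\infty,
\end{equation}
then \eqref{eq:elem} is ISS for every such cost with $G_J=\infty$. If $n\geq2$ and $k$ is smooth on $(0,\infty)$, then \eqref{eq:growth} is also necessary for this conclusion.
\end{thm}

For necessity we can no longer choose $q$. Instead we show that the filter stays nearly constant along the loops of Lemma~\ref{lem:loop}.

\begin{lem}\label{lem:filter}
Let $n\geq2$, let $k$ be smooth on $(0,\infty)$, and let $D>0$. For $j\geq1$, let $s_j,t_j>0$ satisfy $f'(s_j)f'(t_j)\neq0$. Let $a_j$ and $p_j$ be the lengths of the components of $(s_j,t_j,\dots,t_j)$ parallel and orthogonal to $(f(s_j),f(t_j),\dots,f(t_j))$. Suppose that $a_j<D$ and $0<G_j<p_j+(D^2-a_j^2)^{1/2}$. Then there is a smooth cost satisfying Assumption~\ref{as:cost}, with $G_J\geq\liminf_jG_j$, for which \eqref{eq:elem} has $D^*\leq D$.
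\end{lem}

\begin{proof}
Let $P=\{x:x_2=\dots=x_n\}$ and fix $j$. Put $u_0=(s_j,t_j,\dots,t_j)$, and let $K_0$ be the restriction of $\diag(k(u_{0,i}^2))$ to $P$. Take $x(t)$ from Lemma~\ref{lem:loop}. To have $\vartheta=x$ we need $u_i=-\dot x_i/k(\varphi_i)$. In the variable $y=\omega^{-1}\int_1^{\varphi_i}k(r)^2dr$, the $i$th filter equation then reads
\begin{equation}\label{eq:scalar}
\dot y=\dot x_i(t)^2-F(y),\qquad F(y)=f(\sqrt{\varphi_i})^2 .
\end{equation}
Let $y_0$ correspond to $\varphi_i=u_{0,i}^2$. By hypothesis $F'(y_0)\neq0$.

By Lemma~\ref{lem:loop}(a), the $T$-periodic function $\dot x_i^2-F(y_0)$ is $O(\eta)$ on $[0,T-\eta]$ and $O(1)$ on $[T-\eta,T]$, uniformly in $T$. So it equals $e_1+\dot e_2$ with $e_1,e_2$ both $T$-periodic and $O(\eta)$. To obtain $e_2$, take the part supported on $[T-\eta,T]$, subtract its mean, and integrate. Now $z=y-e_2$ satisfies
\[
\dot z=e_1+F(y_0)-F(z+e_2).
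\]
Fix a small $\delta>0$. For $\eta$ sufficiently small, the right side has constant and opposite signs at $z=y_0\pm\delta$. The interval between these points is therefore invariant either forward or backward in time. The period map or its inverse has a fixed point in it. Thus \eqref{eq:scalar} has a $T$-periodic solution within $\delta+O(\eta)$ of $y_0$, and this solution is smooth.

Use the same solution for $i=2,\dots,n$. Then $\diag(k(\varphi_i(t)))$ preserves $P$, and its restriction $A(t)$ lies in $\mathcal N$ for small $\delta$ and $\eta$, whatever $R$ is. Lemma~\ref{lem:loop}(b) supplies a $G_j$-admissible field and an error of norm $D$. Carry this out for each $j$ with increasing radii and apply Lemma~\ref{lem:cost}. Every loop becomes a periodic solution of \eqref{eq:elem}, and (F2) gives $D^*\leq D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
We have $2\dot V_2=\sum_ik(\varphi_i)(u_i^2-2g_iu_i-\varphi_i)$ and $u_i^2-2g_iu_i=d_i^2-g_i^2$. This proves \eqref{eq:identity}.

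\textbf{Sufficiency.} Under \eqref{eq:growth}, $\int_0^\infty k=\infty$, so $V_2$ is radially unbounded. Since $d_i^2-\varphi_i/2$ is positive only when $\varphi_i<2d_i^2$,
\[
2\dot V_2\leq-\sum_ik(\varphi_i)\Big(g_i^2+\frac{\varphi_i}2\Big)+|d|^2\max_{0\leq r\leq2|d|^2}k(r).
\]
The sum is positive definite in $(\vartheta,\varphi)$. It tends to infinity as $|\varphi|\to\infty$, uniformly in $\vartheta$, by \eqref{eq:growth}. For bounded $\varphi$ it tends to infinity as $|\vartheta|\to\infty$, since $G_J=\infty$. So it dominates a $\mathcal K_\infty$ function of $V_2$, and (F1) gives ISS.

\textbf{Necessity.} Suppose $\liminf_{s\to\infty}sf(s)<C<\infty$. Given $R>0$, choose $s>R$ with $sf(s)<C$ and $f(s)<f(R)$. Let $s'$ be the first point of $(R,s]$ at which $f$ takes the value $f(s)$. Then $s'f(s')<C$, and by the mean value theorem points with $f'<0$ accumulate at $s'$. Hence there are $s_j\to\infty$ with $s_jf(s_j)<C$ and $f'(s_j)\neq0$.

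Since $f(0)=0$ and $f>0$ elsewhere, there is $t>0$ with $f'(t)\neq0$. With $t_j=t$,
\[
a_j\leq\frac{C+(n-1)tf(t)}{f(t)},\qquad p_j^2\geq s_j^2-a_j^2\to\infty .
\]
Lemma~\ref{lem:filter}, with any $D>\sup_ja_j$ and with $G_j\to\infty$, gives a cost with $G_J=\infty$ and $D^*\leq D$.
\end{proof}

Primitives of the gain appear in \cite[Prop.~2]{wang}, and their element-wise sum appears in the RMSProp Lyapunov function of \cite{dimitrieski}. Both works also rescale $J$ using growth bounds on its derivatives. The weight $1/(2\omega)$ makes that rescaling unnecessary in \eqref{eq:elem}, and it cancels the cross term between gradient and error.

\subsection{Lyapunov Function Adapted to the Error Level}

When $G_J$ is finite, \eqref{eq:identity} is wasteful, because an error can act on a coordinate whose gain is large. We compensate by modifying $V_2$ for small values of $\varphi_i$.

\begin{thm}\label{thm:sqrt}
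Let $n\geq2$ and let Assumption~\ref{as:cost} hold. Suppose that $k$ is nonincreasing and $f$ is nondecreasing. For $D>0$, put $\delta=D/\sqrt{n-1}$, $\ell=D\sqrt{n-1}$, and
\begin{equation}
V_3=V_2-\frac1{2\omega}\sum_{i=1}^n\int_0^{\varphi_i}k(r)\Big(\frac\delta{\sqrt r}-1\Big)_{\!+}dr .
\end{equation}
Along every solution of \eqref{eq:elem} with $\|d\|\leq D$, for almost all $t$,
\begin{equation}\label{eq:V3dot}
2\dot V_3\leq-\mu\big(|\nabla J|^2-nD^2\big)-k(\bar s^2)(\bar s-\ell)^2,
\end{equation}
where $\bar s=\max_i\sqrt{\varphi_i}$ and $\mu=k(\bar s^2)\big(1+(1-\bar s/\delta)_+\big)$. Consequently
\begin{equation}
D^*\geq G_J/\sqrt n .
\end{equation}
\end{thm}

\begin{proof}
Write $s_i=\sqrt{\varphi_i}$, $k_i=k(\varphi_i)$, $f_i=s_ik_i$, and $w_i=u_i/s_i$. A component $\varphi_i$ can vanish only on an initial time interval. There $u_i=0$ almost everywhere, so $d_i^2=g_i^2$ and $f_i=0$, and the formulas below hold with $w_i=0$. Along a solution, $V_3$ is continuous, and it is locally absolutely continuous away from at most $n$ instants. Thus \eqref{eq:V3dot} can be integrated.

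\textbf{Step 1: The derivative.} By \eqref{eq:identity},
\[
2\dot V_3=\sum_i\big[k_i(d_i^2-g_i^2)-f_is_i-f_i(\delta-s_i)_+(w_i^2-1)\big].
\]
Put $\xi_i=1-\mu/k_i$. Since $d_i^2-g_i^2=s_i(2d_iw_i-s_iw_i^2)$,
\begin{equation}\label{eq:split}
2\dot V_3=\mu(|d|^2-|g|^2)+\sum_if_i\big[E_i+(\delta-s_i)_+-s_i\big],
\end{equation}
where
\[
E_i=2\xi_id_iw_i-\big(\xi_is_i+(\delta-s_i)_+\big)w_i^2 .
\]

\textbf{Step 2: A bound for each coordinate.} At the time considered, relabel the coordinates so that $s_1=\bar s$. Then $k_i\geq k_1$ and $f_i\leq f_1$, and therefore
\[
1\geq\xi_i\geq\xi_1=-(1-s_1/\delta)_+\geq-(1-s_i/\delta)_+ .
\]
We claim that $\delta\xi_i^2\leq\xi_is_i+(\delta-s_i)_+$. If $s_i\geq\delta$, this holds because $0\leq\xi_i\leq1$. If $s_i<\delta$, the right side minus the left side equals $(1-\xi_i)(\delta+\delta\xi_i-s_i)\geq0$. It follows that
\[
E_i\leq2d_i\xi_iw_i-\delta(\xi_iw_i)^2\leq d_i^2/\delta .
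\]

\textbf{Step 3: Summation.} For $i\geq2$, the $i$th summand in \eqref{eq:split} is at most $f_i(d_i^2/\delta+\delta)\leq f_1(d_i^2/\delta+\delta)$. Since $D^2/\delta=(n-1)\delta=\ell$, the whole sum is at most
\begin{align*}
&k_1s_1\big[2\ell-s_1+(\delta-s_1)_+\big]\\
&\quad=k_1\big[\ell^2-(s_1-\ell)^2+s_1\delta\,(1-s_1/\delta)_+\big]\\
&\quad\leq\mu\ell^2-k_1(s_1-\ell)^2 .
\end{align*}
The last step uses $s_1\delta\leq\delta^2\leq\ell^2$ when $s_1<\delta$. As $D^2+\ell^2=nD^2$, this proves \eqref{eq:V3dot}.

\textbf{Step 4: The margin.} Let $\sqrt nD<G_J$. Monotonicity of $f$ gives $k(r)\geq k(1)/\sqrt r$ for $r\geq1$, so $V_2$ is radially unbounded. So is $V_3$, because $V_3-V_2$ is bounded. The right side of \eqref{eq:V3dot} is continuous in the state. It is negative if $|\nabla J|>\sqrt nD$, and also if $\bar s>\ell+\sqrt nD$, in which case $\mu=k(\bar s^2)$. Hence it is negative outside a compact set.

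All sufficiently high sublevel sets of $V_3$ are therefore compact and forward invariant. One of them, say $C$, is reached by every solution in a time that is bounded on bounded sets of initial states. Choose $v>0$ with $C\subset C':=\{V_2\leq v\}$. By \eqref{eq:identity}, $\dot V_2\leq-W+\frac12k(0)|d|^2$ with $W$ continuous and positive definite. So there is $D_1>0$ such that, for $\|d\|\leq D_1$, the set $C'$ is forward invariant and \eqref{eq:iss} holds in it, as in (F1).

For $D_1<\|d\|\leq D$, solutions starting in $C'$ have a common bound, which we include in $\gamma(D_1)$. Solutions starting outside $C'$ reach it with a time and an excursion bounded in terms of the initial norm, and we include this transient in $\beta$. Thus \eqref{eq:elem} is ISS up to $D$.
\end{proof}

\section{Additional Adaptive Gradient Systems Examples}

We now apply the constructions to the two optimizers studied in \cite{wang} and to a family of power-law gains.

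\subsection{RMSProp}

RMSProp is \eqref{eq:elem} with $k(r)=k_0/(\varepsilon+\sqrt r)$ and $k_0,\varepsilon>0$. In every dimension and for every admissible cost, Theorem~\ref{thm:iff} gives the closed-form Lyapunov function
\begin{equation}
V_2=J(\vartheta)+\frac{k_0}\omega\sum_{i=1}^n\Big[\sqrt{\varphi_i}-\varepsilon\ln\Big(1+\frac{\sqrt{\varphi_i}}\varepsilon\Big)\Big].
\end{equation}

\begin{cor}\label{cor:rms}
Fix $n\geq1$ and $k_0,\varepsilon,\omega>0$. Under Assumption~\ref{as:cost}, RMSProp is ISS if and only if $G_J=\infty$, and
\begin{equation}\label{eq:rms}
G_J/\sqrt n\leq D^*\leq G_J .
\end{equation}
The infimum of $D^*/G_J$ over smooth admissible costs with $0<G_J<\infty$ equals $1/\sqrt n$.
\end{cor}

\begin{proof}
Here $k$ is decreasing, \eqref{eq:growth} holds, and $f(s)=k_0s/(\varepsilon+s)$ has $f'>0$. The first two claims follow from \eqref{eq:upper} and Theorems~\ref{thm:iff} and~\ref{thm:sqrt}. For $n=1$, use \eqref{eq:sandwich} in place of Theorem~\ref{thm:sqrt}, which also settles the last claim.

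For $n\geq2$, take $s_j=\sqrt{n-1}\,D$ and $t_j=\sqrt D$ for all $j$ in Lemma~\ref{lem:filter}. As $D\to\infty$, both $f(s_j)$ and $f(t_j)$ tend to $k_0$, while $t_j/D\to0$. Hence
\[
\frac{a_j}D\to\sqrt{\frac{n-1}n},\qquad \frac{p_j}D\to\frac{n-1}{\sqrt n},
\]
and so $\big(p_j+(D^2-a_j^2)^{1/2}\big)/D\to\sqrt n$. For each $c\in(0,\sqrt n)$ and large $D$, the lemma gives a cost with $G_J\geq cD$ and $D^*\leq D$. By \eqref{eq:rms}, this $G_J$ is finite.
\end{proof}

\subsection{AdaHessian}

In the momentum-free form used in \cite{wang}, with an exact Hessian and an inexact gradient, AdaHessian is
\begin{subequations}\label{eq:ada}
\begin{align}
\dot\vartheta_i&=-\frac{k_0(g_i+d_i)}{\varepsilon+\sqrt{|\varphi_i|}},\\
\dot\varphi_i&=\omega\Big(\Big(\frac{\partial^2J}{\partial\vartheta_i^2}\Big)^2-\varphi_i\Big).
\end{align}
\end{subequations}
After shifting $\varphi$ by its equilibrium value, Theorem~\ref{thm:main} applies to every admissible $J\in\mathcal C^2$. If the Hessian diagonal is bounded, \eqref{eq:sigma} constrains $\sigma$ only on a bounded interval. A sufficiently fast-growing $\sigma$ then gives $D_0=\infty$, and hence ISS, whenever $G_J=\infty$. Without such a bound the margin can vanish, although the gain is that of RMSProp.

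\begin{prop}\label{prop:ada}
For $n\geq4$ and $k_0,\varepsilon,\omega>0$, there is a smooth cost satisfying Assumption~\ref{as:cost}, with $G_J=\infty$, for which \eqref{eq:ada} has $D^*=0$. On this cost RMSProp is ISS.
\end{prop}

\begin{proof}
Apply the construction in the proof of Theorem~\ref{thm:exact}(ii) to the planar gains $\diag(1,1/j)$. It gives a smooth cost $J_0$ on $\R^2$ with $G_{J_0}=\infty$, and loops $\Gamma_j$ at mutual distances at least $3$. The loop $\Gamma_j$ is a periodic orbit of
\begin{equation}\label{eq:planar}
\dot x=-\diag(1,1/j)\big(\nabla J_0(x)+d\big)
\end{equation}
with $\|d\|=D_j\to0$.

For $i=1,2$, introduce the orthonormal coordinates $x_i=(\vartheta_{2i-1}+\vartheta_{2i})/\sqrt2$ and $y_i=(\vartheta_{2i-1}-\vartheta_{2i})/\sqrt2$. Set
\[
J=J_0(x)+\frac12\sum_{i=1}^2B_i(x)y_i^2+\sum_{i>4}\vartheta_i^2 ,
\]
where the $B_i$ are defined as follows. Let
\[
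B_{ij}(x)=2j^{i-1}L_j-2\varepsilon-\partial_{x_i}^2J_0(x),
\]
with $L_j>\varepsilon$ so large that $B_{ij}\geq1$ and $|\nabla(1/B_{ij})|\leq1$ within distance $1$ of $\Gamma_j$. Choose smooth cutoffs $\zeta_j$ with values in $[0,1]$, supported in these neighborhoods, equal to $1$ on $\Gamma_j$, and with $|\nabla\zeta_j|\leq2$. Define
\[
1/B_i=1-\sum_j\zeta_j\,(1-1/B_{ij}).
\]
Then $B_i\geq1$ and $|\nabla B_i|\leq3B_i^2$. Since $\partial_{y_i}J=B_iy_i$,
\[
|y|\leq|\nabla J|,\qquad |\nabla J_0(x)|\leq|\nabla J|+\tfrac32|\nabla J|^2 .
\]
Together with $J\geq J_0+\frac12|y|^2+\sum_{i>4}\vartheta_i^2$, these bounds show that Assumption~\ref{as:cost} holds and $G_J=\infty$.

Now let $x\in\Gamma_j$, with all other coordinates zero. There $\varepsilon+\partial^2J/\partial\vartheta_i^2$ equals $L_j$ for $i=1,2$ and $jL_j$ for $i=3,4$, and the remaining diagonal entries of the Hessian equal $2$. So the filter has a constant solution along $\Gamma_j$. The corresponding gain preserves the $x$-plane and acts on it as $(k_0/L_j)\diag(1,1/j)$. After rescaling time, the orbit of \eqref{eq:planar} is a periodic solution of \eqref{eq:ada} with $\|d\|=D_j$. Thus $D^*=0$ by (F2). The last claim follows from Corollary~\ref{cor:rms}.
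\end{proof}

\subsection{An Example on the Role of the Square Root}

Let $n\geq2$ and $k(r)=(\varepsilon+r)^{-\kappa}$ in \eqref{eq:elem}, with $\varepsilon,\kappa>0$. All these systems are GAS for $d=0$, but their robustness changes twice as $\kappa$ grows.
\begin{enumerate}
\item For $\kappa\leq\frac12$, Theorem~\ref{thm:sqrt} gives $D^*\geq G_J/\sqrt n$.
\item For $\frac12<\kappa<1$, Theorem~\ref{thm:iff} still gives ISS when $G_J=\infty$, but $D^*/G_J$ can be arbitrarily small. To see this, use constant sequences $s_j=s$ and $t_j=t$ in Lemma~\ref{lem:filter}, with $t$ small and fixed. As $s\to\infty$, we have $f(s)\to0$ and hence $a_j/p_j\to0$. Take $D=2a_j$ and $G_j=p_j$.
\item For $\kappa\geq1$, Theorem~\ref{thm:iff} gives a cost with $G_J=\infty$ on which the system is not ISS.
\end{enumerate}
The square root is thus the largest power that retains a fixed fraction of the margin of gradient flow on all costs.

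\section{Conclusion}

The assumptions that give GAS of adaptive gradient interconnections also give an explicit $\mathcal C^1$ Lyapunov function and a bound on the tolerable gradient error. For $n\geq2$ and arbitrary adaptation laws, the margin of gradient flow is reduced in the worst case by exactly the factor $\bar\chi$. For RMSProp the factor is exactly $\sqrt n$. These are worst-case statements in continuous time, and the costs built in Lemma~\ref{lem:cost} need not be convex. We have not determined the optimal constants for convex costs, or whether AdaHessian can have zero margin with $G_J=\infty$ in dimensions two and three.

\end{document}
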